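# Optimal Test-Time Scaling for Beam Search without Likelihood Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The known test-time guarantee for likelihood-scored beam search requires one correct trajectory to outrank essentially every competing prefix. We show that no such alignment is needed. We introduce the *shell coverage* $K$ of a comparator policy, which measures how rare its prefixes are among prefixes of about the same likelihood. It is at most a constant times the usual uniform coverage coefficient, and it can be exponentially smaller. Our algorithm, Shell-Beam, uses only next-token samples and an outcome reward. With $\widetilde O(KCL^3)$ samples, where $L$ is the horizon and $C$ is the token-level coverage, it competes with every comparator of shell coverage at most $K$. The comparator may spread over exponentially many trajectories, none of them highly ranked. We prove that every adaptive algorithm needs $\widetilde\Omega(KCL^3)$ queries. With full logits the complexity is $\widetilde\Theta(KL^3)$, so in the worst case hiding the logits costs no power of the horizon. Under an imperfect reward model, Shell-Beam also attains the optimal square-root dependence on the mean squared reward error.

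## 1 Introduction

Test-time methods spend extra computation to obtain better answers from a fixed language model. For sequence-level methods such as Best-of-$N$ and Best-of-Majority, the required computation is governed by a coverage coefficient (Huang et al., 2025; Di et al., 2025). This coefficient often grows exponentially with the response length $L$.

He et al. (2026) showed that token-level search can avoid this dependence. Their confidence-filtered beam search (CF-Beam) estimates likelihoods from next-token samples and consults a reward model only at the end. For fixed width, gap and accuracy, it uses $\widetilde O(CL^3)$ samples. The analysis follows one optimal trajectory and assumes *prefix competitiveness*: at depth $t$, its prefix is $e^{\kappa t}$ times as likely as any other, with at most a few exceptions. They identify this alignment as the limitation of their result. They also leave open how to use the combined mass of many correct trajectories, and how to adapt between beam-based and sequence-level methods.

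Prefix competitiveness is restrictive. In its basic form it makes the optimal token the greedy choice at every step, with probability at least $1/(1+|\mathcal A|e^{-\kappa t})$ over a vocabulary $\mathcal A$. For fixed $|\mathcal A|$ and $\kappa$, the sequence-level coverage is then bounded independently of $L$. In addition, the most likely outputs of a trained model can be poor (Stahlberg and Byrne, 2019). This leads to two questions.

1. *When the correct responses are numerous and are not the most likely ones, can likelihood still make search exponentially cheaper than sampling?*
2. *What is the optimal cost of such a search, and how much of it is due to the absence of logits?*

We answer both in the access model of He et al.

- **Shell Coverage.** We define a coefficient $K$ that compares a prefix only with prefixes of similar likelihood. It behaves like coverage after the best recalibration of the likelihood, chosen separately at each depth and not necessarily monotone. It can be constant on instances where Best-of-$N$, power sampling and top-$b$ beam search all need exponential budgets (Theorem 1).
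- **Regret Analysis.** Shell-Beam competes with all comparators of shell coverage $K$ using $\widetilde O(KCL^3)$ samples and $\widetilde O(KL)$ reward queries (Theorem 2). It needs no prefix gap, unique optimum, oracle threshold or process verifier.
- **Matching Lower Bounds.** At constant accuracy, both budgets are optimal up to logarithms among all adaptive algorithms. With logits, the optimal budget is $\widetilde\Theta(KL^3)$ (Theorem 3).
- **Reward-Model-Free Sampling.** The same search samples from power distributions of bounded shell coverage without logits (Corollary 3).

## 2 Preliminaries

**Problem Setting and Decoding.** We fix a prompt and drop it from the notation. A response is a string $y\in\mathcal A^L$, with $L\ge2$. The base policy $\pi$ is autoregressive. For a measure $\nu$ on responses, $\nu(s)$ denotes the mass of the responses that begin with $s$. Let $\mathcal T_t$ be the set of length-$t$ prefixes with $\pi(s)>0$. The true reward $r^\star$ and the reward model $\hat r$ map responses to $[0,1]$.

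**Goal and Evaluation.** A *comparator* is a distribution $\pi^\star$ on $\mathcal T_L$, unknown to the algorithm. The regret of an output $\hat y$ is
$$
\mathrm{Reg}(\pi^\star)=\mathbb E_{y\sim\pi^\star}[r^\star(y)]-\mathbb E[r^\star(\hat y)].
$$
A point mass at the optimal response gives the regret studied by He et al.

**Computational Complexity.** A *sample query* at a prefix $s$ returns one draw from $\pi(\cdot\mid s)$. A *logit query* returns the whole distribution $\pi(\cdot\mid s)$. A *reward query* returns $\hat r(y)$ for a complete response. Unless stated otherwise, only sample and reward queries are allowed. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithmic factors, none of which depends on $|\mathcal A|$.

**Coverage Coefficients.** Fix a resolution $\gamma\in(0,1]$; the reader may take $\gamma=1$. Two prefixes $u,s\in\mathcal T_t$ are *neighbors*, written $u\sim s$, if $|\ln\pi(u)-\ln\pi(s)|\le\gamma$.

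**Definition 1 (Shell and sequence-level coverage).** Let $\bar\pi^\star(s)=\max_{u\sim s}\pi^\star(u)$, and define
$$
K_t(\pi^\star)=\sum_{s\in\mathcal T_t}\bar\pi^\star(s),\qquad
K(\pi^\star)=\max_{1\le t\le L}K_t(\pi^\star),\qquad
\overline C(\pi^\star)=\sum_{y\in\mathcal T_L}\frac{\pi^\star(y)^2}{\pi(y)}.
$$

We call $K(\pi^\star)$ the shell coverage. The quantity $\overline C$ is the coefficient of Huang et al. (2025). For a point mass at $y^\star$, it equals $1/\pi(y^\star)$, whereas $K_t$ counts the neighbors of the optimal prefix. Competitors that are much *more* likely than the optimal prefix contribute nothing to $K_t$.

**Proposition 1 (Coverage after recalibration).** Let $\mu$ be a positive distribution on $\mathcal T_t$ with $\mu(u)\le\Gamma\mu(s)$ whenever $u\sim s$. Then
$$
K_t(\pi^\star)\le\Gamma\max_{s\in\mathcal T_t}\frac{\pi^\star(s)}{\mu(s)}.
$$
Conversely, there is a distribution $\mu$ on $\mathcal T_t$, depending on $s$ only through $\pi(s)$, such that $\pi^\star(s)\le K_t(\pi^\star)\mu(s)$ for all $s$.

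*Proof.* If $\pi^\star\le R\mu$, then $\bar\pi^\star\le\Gamma R\mu$, and summing gives the first claim. For the second, take $\mu=\bar\pi^\star/K_t(\pi^\star)$. ∎

Taking $\mu=\pi$ gives $K(\pi^\star)\le e\max_y\pi^\star(y)/\pi(y)$. One may also take $\mu\propto\pi^\alpha$, with $\Gamma=e^{\gamma|\alpha|}$, for any real $\alpha$ and a different $\alpha$ at each depth.

## 3 Algorithm

**Selection by Likelihood Order.** Small shell coverage does not help methods that simply prefer more likely strings, or less likely ones. The following instance, constructed in Appendix A, shows this.

**Theorem 1.** For every $L\ge2$ there is an instance with binary rewards and $2^L$ correct responses, all of whose tokens have conditional probability $1/12$. The uniform distribution on these responses has shell coverage $6$, and the following hold.

1. Consider a random set of responses of expected size $n$, whose inclusion probabilities are a monotone function of $\pi(y)$. It contains a correct response with probability at most $n2^{-L}$.
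2. Top-$b$ beam search with exact likelihoods, uniformly random tie-breaking and $b\le2^L$ finds a correct response with probability at most $(2/7)^{\lfloor L/2\rfloor}$.

Part 1 covers Best-of-$N$, Best-of-Majority, and independent draws from $\pi^\alpha$ for every real $\alpha$. All next-token distributions of the instance are uniform on their supports, so changing the sampling temperature has no effect.

**Shell Beam Search (Shell-Beam).** We keep a separate weighted beam for each narrow range of likelihoods, called a *shell*. Resampling within groups is a classical device (Chen, 1992; Huber and Kim, 1996). The difficulty here is to find out which shell a prefix belongs to.

There are about $L$ shells. A constant width of order $KL$ per shell controls the resampling error over $L$ steps, which gives about $KL^2$ trajectories. Estimating the likelihood of one trajectory from samples takes about $CL^2$ queries, and the factor $L^2$ is unavoidable (Adar, 2025). Scoring every trajectory even once would therefore cost $KCL^4$.

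We save a factor of $L$ by varying the width. For each power of two $\ell$, about once every $\ell$ steps, we narrow the beam by a factor of $\ell$. Only the survivors have their last $\ell$ tokens measured accurately. The beam widens again at the next step.

Let $\ell(t)$ be the largest power of two dividing $t$. The inputs are an integer $b\ge1$ and reals $C\ge2$, $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\lambda\ge0$. Set
$$
m=\lfloor\log_2L\rfloor+1,\qquad
H=\Big\lceil\frac{2(L\ln(4C)+1)}{\gamma}\Big\rceil,\qquad
\zeta=\frac{\delta}{3HbL^2},
$$
$$
N=\Big\lceil\frac{1200C}{\gamma^2}\ln\frac{17C}{\zeta}\Big\rceil,\qquad
b_t=\Big\lceil\frac{bL}{\ell(t)}\Big\rceil\ \ (t<L),\qquad b_L=b.
$$
A *particle* $i$ carries a prefix $s_i$, a weight $w_i$ and a score $Q_i$, and it remembers its ancestors. Different particles may carry the same prefix.

> **Algorithm 1 (Shell-Beam).** Let $\mathcal B_0$ contain one particle, with the empty prefix, weight $1$ and score $0$. For $t=1,\dots,L$:
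>
> 1. **Expand and filter.** For each $i\in\mathcal B_{t-1}$, draw $N$ tokens at $s_i$, with empirical frequencies $\hat p$. For each token $a$ with $\hat p(a)\ge1/(2C)$, add a candidate to $\mathcal D_t$ with prefix $s_ia$, weight $w_i$ and provisional score $Q_i+\ln\hat p(a)$.
> 2. **Group.** Put a candidate with provisional score $Q$ in shell $\min\{H-1,\lfloor-2Q/\gamma\rfloor\}$.
> 3. **Resample.** From each nonempty shell, of total weight $V$, draw $b_t$ candidates independently with probability proportional to weight. Give each draw weight $V/b_t$. These draws form $\mathcal B_t$.
> 4. **Score.** For each particle in $\mathcal B_t$, estimate the log-probability of its last $\ell(t)$ tokens from fresh samples, with error $\gamma/(8m)$ and failure probability $\zeta$ (Lemma 2). Its score is this estimate plus the score of its ancestor in $\mathcal B_{t-\ell(t)}$.
>
> **Select.** If $\lambda=0$, return a response in $\mathcal B_L$ that maximizes $\hat r$. Otherwise, maximize
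> $$F(\rho)=\sum_{i\in\mathcal B_L}\rho_i\,\hat r(s_i)-\lambda\sum_{i\in\mathcal B_L}\frac{\rho_i^2}{w_ie^{Q_i}}$$
> over $\rho\ge0$ with $\sum_i\rho_i\le1$, and return $s_i$ with probability $\rho_i$.

A particle with score $-\infty$ receives $\rho_i=0$. With any leftover probability, or if the beam becomes empty, the algorithm returns a fixed response. Step 1 is the filter of He et al. with a single threshold. The selection rule is a weighted form of the $\chi^2$-pessimism of Huang et al. (2025).

## 4 Regret Analysis

### 4.1 Technical Assumptions

**Assumption 1 (Reward estimation error).** $\mathbb E_{y\sim\pi}[(\hat r(y)-r^\star(y))^2]\le\epsilon_{\mathrm{RM}}^2$.

**Assumption 2 (Token-level coverage).** Every token of every response in the support of $\pi^\star$ has conditional probability at least $1/C$ under $\pi$.

For a point mass, Assumption 2 says that $C$ bounds the token-level coverage $C^\star_{\max}$ of He et al. A comparator that violates it with probability $\tau<1$ can be conditioned on satisfying it. This changes its reward by at most $\tau$ and multiplies its shell coverage by at most $1/(1-\tau)$.

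We also write $\epsilon_{\mathrm{beam}}^2$ for the mean squared error of $\hat r$ at a uniformly random particle of $\mathcal B_L$, with an empty beam contributing zero. The search does not use rewards, so this distribution can be sampled in order to train $\hat r$.

### 4.2 Regret Upper Bound

**Theorem 2 (Regret of Shell-Beam).** Suppose Assumption 1 holds and $\lambda>0$. For every comparator satisfying Assumption 2,
$$
\mathrm{Reg}(\pi^\star)\le
\underbrace{\delta+\frac{4(m+1)K(\pi^\star)}{b}}_{\text{search error}}
+\underbrace{10\lambda\,\overline C(\pi^\star)+\frac{\epsilon_{\mathrm{RM}}^2}{\lambda}}_{\text{reward-model error}}.
$$
For $\lambda=0$, the same bound holds with reward-model error $\sqrt{2Hb}\,\epsilon_{\mathrm{beam}}$. On every run, the algorithm makes at most $Hb$ reward queries and
$$
O\!\left(\frac{bCL^3}{\gamma^3}\,\log C\,\log^3L\,\log\frac{bCL}{\gamma\delta}\right)
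$$
sample queries. With logit access, $HbL^2+1$ logit queries can replace the sample queries.

**Proof sketch.** Fix a set of good responses, and let $\nu$ be the restriction of $\pi^\star$ to it. The weighted mass $M_t=\sum_{i\in\mathcal B_t}w_i\nu(s_i)$ is a martingale. Its variance is hard to control, because a shell's weight can be heavy-tailed and correlated with $M_t$. We track $\mathbb E[M_t\ln M_t]$ instead. Its increment is bounded by an expression that is *linear* in the weights, with mean at most $K_t/b_t$. The widths satisfy $\sum_t1/b_t\le(m+1)/b$, so narrowing the beam costs only a logarithm in accuracy.

For the budget, scale $\ell$ occurs at most $L/\ell$ times. Each occurrence scores $O(HbL/\ell)$ particles at a cost of $\widetilde O(C\ell^2/\gamma^2)$ each. The product does not depend on $\ell$. Appendix B gives the full proof.

**Corollary 1 (Sample complexity).** Take $b=\lceil4(m+1)K/\delta\rceil$. Shell-Beam uses
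$$
\widetilde O\Big(\frac{KCL^3}{\gamma^3\delta}\Big)\ \text{sample queries}
\qquad\text{and}\qquad
\widetilde O\Big(\frac{KL}{\gamma\delta}\Big)\ \text{reward queries}.
$$
Let $\pi^\star$ satisfy Assumption 2 and $K(\pi^\star)\le K$. With exact rewards and $\lambda=0$, the regret is at most $2\delta$. If Assumption 1 holds and $\overline C(\pi^\star)\le\overline C$, then $\lambda=\epsilon_{\mathrm{RM}}/\sqrt{10\overline C}$ gives regret at most $2\delta+7\sqrt{\overline C\epsilon_{\mathrm{RM}}^2}$.

This follows by substitution. The term $\sqrt{\overline C\epsilon_{\mathrm{RM}}^2}$ cannot be avoided in general when reward error is measured under $\pi$ (Huang et al., 2025, Proposition 2.3). When it is measured on the search's own outputs, Theorem 2 gives the term $\widetilde O(\sqrt{KL/(\gamma\delta)})\,\epsilon_{\mathrm{beam}}$. In that case $\overline C$ appears in neither the budget nor the regret.

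### 4.3 Comparison with Other Test-time Methods

Under prefix competitiveness with gap $\kappa$, the choice $\gamma=\kappa/2$ gives $K=1$. For fixed gap and accuracy, Corollary 1 then has the same order of budget and reward error as the reward-based guarantee for CF-Beam. Within that special case, CF-Beam has better dependence on $\kappa$ and $\delta$, and its reward-free variant is cheaper in $L$.

Shell-Beam also adapts to the best way of using likelihood on each prompt. Call a search procedure *$\Gamma$-likelihood-driven* on an instance if its probability $v(s)$ of visiting $s$ satisfies $v(u)\le\Gamma v(s)$ for all neighbors. Best-of-$N$ has this property with $\Gamma=e$. Such a procedure may use logits and may be tuned to the instance.

**Corollary 2 (Competing with likelihood-driven search).** Suppose a $\Gamma$-likelihood-driven procedure visits at most $W$ prefixes per depth in expectation. Suppose it visits every prefix of its output, and its output law satisfies Assumption 2. With exact rewards and $\widetilde O(\Gamma WCL^3/(\gamma^3\delta))$ sample queries, Shell-Beam achieves at least the procedure's expected reward minus $2\delta$.

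*Proof.* The output law satisfies $\pi^\star(s)\le v(s)$. Hence $\bar\pi^\star(s)\le\Gamma v(s)$ and $K(\pi^\star)\le\Gamma W$. Apply Corollary 1. ∎

### 4.4 Regret Lower Bound

Let $\mathcal I(K,C,L)$ be the class of instances with binary rewards and $\hat r=r^\star$ in which some comparator has reward $1$, satisfies Assumption 2, and has shell coverage at most $K$. The next theorem covers all randomized adaptive algorithms, including those that backtrack or query strings they have never generated.

**Theorem 3.** There is a universal constant $c_0$ with the following property. Let $\gamma\in(0,1]$ and
$$
L\ge c_0,\qquad 2\le C\le2^{L/c_0},\qquad c_0\sqrt{\ln L}\le K\le2^{L/c_0},\qquad|\mathcal A|\ge4C.
$$
An algorithm that returns a correct response with probability at least $1/2$ on every instance of $\mathcal I(K,C,L)$ must make, in the worst case:

1. $\Omega(KCL^3/\sqrt{\log L})$ queries in total, under sample access;
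2. $\Omega(KL^3/\sqrt{\log L})$ queries in total, under logit access;
3. $\Omega(KL)$ reward queries, however many policy queries it makes.

For fixed $\gamma$ and constant accuracy, Theorems 2 and 3 therefore determine the complexity:

| Access | Total queries | Reward queries |
|---|---|---|
| Samples | $\widetilde\Theta(KCL^3)$ | $\widetilde\Theta(KL)$ |
| Logits | $\widetilde\Theta(KL^3)$ | $\widetilde\Theta(KL)$ |

The hard instance has $\Theta(L)$ shells, each holding about $K$ families of prefixes. The correct family branches slightly faster than the others. Detecting this takes about $L^2$ observations per family, and each observation takes about $C$ samples. The proof is in Appendix C.

### 4.5 Extension to the Reward-Model-Free Setting

Without a reward model, a common target is the power distribution $\pi_\alpha(y)\propto\pi(y)^\alpha$ on $\mathcal T_L$ (Karan and Du, 2025). Only the selection step needs to change.

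**Corollary 3 (Power sampling without logits).** Suppose every nonzero next-token probability is at least $1/C$. Let $\alpha\in\mathbb R$ satisfy $K(\pi_\alpha)\le K$. One can sample within total variation distance $5\delta$ of $\pi_\alpha$ using $\widetilde O((1+\alpha^2)KCL^3/(\gamma^3\delta^4))$ sample queries.

The proof is in Appendix B.3.

## 5 Related Works

The closest work is He et al. (2026), from which we take the access model and the confidence filter. Huang et al. (2025) introduced the comparator framework for inference-time alignment and established the optimal dependence on reward error.

Another line of work assumes an approximate value function or counting oracle for prefixes. It includes backtracking methods (Sinclair and Jerrum, 1989; Rohatgi et al., 2025) and sequential Monte Carlo (Zhu and Lu, 2026; Golowich et al., 2026a). These algorithms are given intermediate distributions that cover the target. Shell-Beam is not given the covering distributions, and it cannot evaluate the likelihood on which they depend. Golowich, Moitra and Rohatgi (2026b) proved a near-quadratic lower bound for sampling from approximate counts. The factor $L^2$ in Theorem 3 is similar in spirit, although our bound concerns finding any one correct response.

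Resampling within groups appears in stratified estimation of tree sizes (Chen, 1992), weighted ensemble simulation (Huber and Kim, 1996; Aristoff and Zuckerman, 2020), and flat-histogram polymer sampling (Prellberg and Krawczyk, 2004). Its unbiasedness and martingale structure are standard. Cohen (2015) constructs one sample of a given data set that serves many weightings at once.

Writing a running sum as logarithmically many blocks is the binary-tree method of Dwork et al. (2010) and Chan et al. (2011). Using fewer samples at more expensive scales resembles multilevel Monte Carlo (Giles, 2008). Adar (2025) determined the cost of estimating one string's probability from prefix samples, and Price et al. (2026) compare sample and logit access for estimating total variation distance. Our contributions are the shell-coverage guarantee, the width schedule that removes the horizon cost of likelihood estimation, and the matching lower bounds.

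## 6 Conclusion and Limitations

Likelihood can guide search even when it does not favor the correct responses. It suffices that the comparator's prefixes are not rare among prefixes of similar likelihood. Under this condition the optimal budget is $\widetilde\Theta(KCL^3)$.

Optimality here is a worst-case statement at fixed resolution and accuracy, and we do not claim the best dependence on $\gamma$ or $\delta$. Our constants are large, and we report no experiments. How small shell coverage is for trained models remains an empirical question.

## Appendix A. Proof of Theorem 1

**Construction.** The empty prefix is *on track*. At an on-track prefix, the next token is uniform over 12 tokens. Two keep the prefix on track, five begin a *narrow* detour, and five begin a *wide* detour. All later tokens of a narrow detour are uniform over 4 choices, and those of a wide detour are uniform over 36. The correct responses are the $2^L$ on-track strings of length $L$.

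An on-track prefix of length $t$ has probability $12^{-t}$. A detour begun at step $i$ multiplies this by $3^{t-i}$ if narrow, and by $3^{-(t-i)}$ if wide. Since $3>e$, the neighbors of an on-track prefix are exactly the $12\cdot2^{t-1}$ children of on-track prefixes. The uniform comparator gives mass $2^{-t}$ to each on-track prefix, so $K_t=6$.

**Part 1.** Detours begun at the first step supply at least $4^L$ responses more likely than the correct ones, and at least $4^L$ that are less likely. For either direction of monotonicity, each correct response is therefore included with probability at most $n4^{-L}$. A union bound gives the claim.

**Part 2.** Suppose the search succeeds, so that every beam contains an on-track prefix. Suppose also that the beam at some depth $i\le L/2$ contains a narrow prefix. Its proper descendants strictly outrank on-track prefixes of the same length, so by induction all of them are retained. The final beam then has more than $4^{L-i}\ge2^L$ members, a contradiction.

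Thus each of the first $\lfloor L/2\rfloor$ beams contains an on-track prefix and no narrow prefix. If the preceding beam has $r\ge1$ on-track prefixes, their $2r$ on-track children and $5r$ narrow children are tied. The first of these in the tie-breaking order must be on track, which has conditional probability $2/7$. ∎

## Appendix B. Regret Upper Bound: Proofs of Theorem 2 and Corollary 3

### B.1 Technical Lemmas: Estimation and Beam Survival

Let $\hat p$ be a histogram for a next-token law $p$. Call it *accurate* if every token with $p(a)\ge1/C$ passes the filter, and every passing token satisfies $|\ln\hat p(a)-\ln p(a)|\le\gamma/8$. In that case every passing token has $p(a)\ge1/(4C)$.

**Lemma 1 (Filtering).** A histogram of $N$ fresh samples is accurate with probability at least $1-\zeta$.

*Proof.* At most $4C$ tokens have $p(a)\ge1/(4C)$. By the Chernoff bound, each has relative error at most $\gamma/10$, except with probability $2e^{-N\gamma^2/(1200C)}$. Such a relative error implies a logarithmic error of at most $\gamma/8$. It also makes the token pass if $p(a)\ge1/C$.

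Start with each remaining token in its own group, and merge two groups whenever their total mass is at most $1/(4C)$. At the end, at most one group has mass at most $1/(8C)$, so there are at most $8C+1$ groups. By the Chernoff bound, a group reaches empirical frequency $1/(2C)$ with probability at most $e^{-N/(12C)}$. The total failure probability is at most $17Ce^{-N\gamma^2/(1200C)}\le\zeta$. ∎

The next lemma is the standard product estimator; see Dyer and Frieze (1991).

**Lemma 2 (Block estimation).** Consider $\ell$ consecutive tokens of a fixed prefix, with conditional probabilities $p_1,\dots,p_\ell\ge1/(4C)$. For $\eta\in(0,1]$, one can estimate $\sum_j\ln p_j$ within $\eta$, with probability at least $1-\zeta$, using $O(C\ell^2\eta^{-2}\log(1/\zeta))$ sample queries. The estimate always lies in $[-\infty,0]$.

*Proof.* Draw $n=\lceil128C\ell/\eta^2\rceil$ samples at each position, and let $\hat p_j$ be the frequency of the $j$th token. The variable $Z=\prod_j\hat p_j/p_j$ has mean $1$ and variance
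$$
\prod_j\Big(1+\frac{1-p_j}{np_j}\Big)-1\le e^{4C\ell/n}-1\le\frac{\eta^2}{16}.
$$
By Chebyshev's inequality, $|Z-1|\le\eta/2$ with probability at least $3/4$, and then $|\ln Z|\le\eta$. Return the median of an odd number $R\ge8\ln(1/\zeta)$ of independent copies of $\sum_j\ln\hat p_j$. By Hoeffding's inequality, it fails with probability at most $e^{-R/8}\le\zeta$. ∎

**The ideal run.** For the analysis, define a run in which every inaccurate histogram is replaced by the true next-token law. Likewise, every block estimate with error above $\gamma/(8m)$ is replaced by its true value.

There are at most $\sum_tHb_t\le HbL^2$ particles besides the root, and hence at most $3HbL^2$ histograms and block estimates. Given the past of the ideal run, each needs replacing with probability at most $\zeta$, by Lemmas 1 and 2. The real and ideal runs can therefore be coupled to agree with probability at least $1-\delta$.

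The ideal run always has the following properties.

- **(P1)** Each particle generates a candidate for every token of probability at least $1/C$.
- **(P2)** Every particle satisfies $|Q_i-\ln\pi(s_i)|\le\gamma/8$.
- **(P3)** Any two candidates in the same shell carry neighboring prefixes.

Property (P1) is part of accuracy. For (P2), a score at depth $t$ is a sum of block estimates, one for each $1$ in the binary expansion of $t$. There are at most $m$ of these.

For (P3), each provisional score has error at most $\gamma/4$. It is thus at least $-L\ln(4C)-1/4$, so the cap in Step 2 changes no shell index. Two provisional scores in one shell differ by at most $\gamma/2$, so the true log-likelihoods differ by at most $\gamma$.

The next three lemmas concern the ideal run.

**Lemma 3 (Weights).** For every $t\ge1$ and every $f:\mathcal T_t\to[0,\infty)$,
$$
\mathbb E\sum_{i\in\mathcal B_t}w_if(s_i)=\mathbb E\sum_{i\in\mathcal D_t}w_if(s_i)\le\sum_{s\in\mathcal T_t}f(s).
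$$

*Proof.* Resampling preserves weighted sums in conditional expectation, which gives the equality. A particle generates each child at most once. The sum over $\mathcal D_t$ is therefore at most $\sum_{i\in\mathcal B_{t-1}}w_if'(s_i)$, where $f'(s)=\sum_{a:\,sa\in\mathcal T_t}f(sa)$. Induction on $t$, starting from the root, completes the proof. ∎

Fix a comparator satisfying Assumption 2. For a set $G$ of responses, define
$$
M_G=\sum_{i\in\mathcal B_L:\ s_i\in G}w_i\pi^\star(s_i),\qquad
\varepsilon=\sum_{t=1}^L\frac{K_t(\pi^\star)}{b_t}.
$$
The function $\ell(t)$ takes $m$ values on $\{1,\dots,L\}$, and it takes the value $\ell$ at most $L/\ell$ times. Hence
$$
\sum_{t=1}^L\ell(t)\le mL,\qquad\varepsilon\le\frac{(m+1)K(\pi^\star)}{b}.\tag{1}
$$

**Lemma 4 (Entropy of the surviving mass).** If $u=\pi^\star(G)>0$, then $\mathbb EM_G=u$ and $\mathbb E[M_G\ln(M_G/u)]\le\varepsilon$.

*Proof.* Let $\nu$ be the restriction of $\pi^\star$ to $G$, and put $M_t=\sum_{i\in\mathcal B_t}w_i\nu(s_i)$. Then $M_0=u$ and $M_L=M_G$.

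Condition on everything before the resampling at depth $t$. By (P1) and Assumption 2,
$$
\sum_{i\in\mathcal D_t}w_i\nu(s_i)=M_{t-1},
$$
so $M_t$ has conditional mean $M_{t-1}$.

For a nonempty shell $S$, let $V_S$ be its total weight and let $c_S=\max_{i\in S}\nu(s_i)$. By (P3), $c_S\le\bar\pi^\star(s_i)$ for every $i\in S$. Consequently,
$$
V_Sc_S\le A_t:=\sum_{i\in\mathcal D_t}w_i\bar\pi^\star(s_i).
$$
The draws are independent, so the conditional variance of $M_t$ is at most
$$
\sum_S\frac{V_S}{b_t}\sum_{i\in S}w_i\nu(s_i)^2
\le\sum_S\frac{V_Sc_S}{b_t}\sum_{i\in S}w_i\nu(s_i)
\le\frac{A_tM_{t-1}}{b_t}.
$$
For a nonnegative variable $X$ with mean $\mu>0$, the inequality $\ln z\le z-1$ gives
$$
\mathbb E[X\ln X]\le\mu\ln\mu+\operatorname{Var}(X)/\mu.
$$
Apply this conditionally when $M_{t-1}>0$. When $M_{t-1}=0$, we also have $M_t=0$. Taking expectations and using Lemma 3,
$$
\mathbb E[M_t\ln M_t]-\mathbb E[M_{t-1}\ln M_{t-1}]\le\frac{\mathbb EA_t}{b_t}\le\frac{K_t(\pi^\star)}{b_t}.
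$$
Summing over $t$ proves the lemma. ∎

**Lemma 5 (Survival).** For every set $G$, $\ \mathbb E\min\{1,2M_G\}\ge\pi^\star(G)-4\varepsilon$.

*Proof.* Write $M=M_G$ and $u=\pi^\star(G)$, and assume $u>0$. Applying $\ln z\le z-1$ to $z=\sqrt{u/M}$ gives $M\ln(M/u)\ge2M-2\sqrt{uM}$, which also holds at $M=0$. Since $\mathbb EM=u$, Lemma 4 implies
$$
\mathbb E(\sqrt M-\sqrt u)^2\le\varepsilon.
$$

*Case 1: $u\ge3/4$.* We have
$$
4(\sqrt M-\sqrt u)^2+2M-1=6\big(\sqrt M-\tfrac23\sqrt u\big)^2+\tfrac43u-1\ge0.
$$
Thus $\min\{1,2M\}\ge1-4(\sqrt M-\sqrt u)^2$.

*Case 2: $u\le3/4$.* We have
$$
4(\sqrt M-\sqrt u)^2+1-M=3\big(\sqrt M-\tfrac43\sqrt u\big)^2+1-\tfrac43u\ge0.
$$
Thus $\min\{1,2M\}\ge M-4(\sqrt M-\sqrt u)^2$.

Taking expectations proves the claim in both cases. ∎

### B.2 Proof of Theorem 2

**Step 1: A good selection exists.** Work in the ideal run. Sort $\mathcal B_L$ by decreasing true reward. Assign $\rho_i^\circ=2w_i\pi^\star(s_i)$ in this order until the total reaches $1$, truncating the last assignment and setting the rest to zero.

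Let $G_z=\{y:r^\star(y)>z\}$. The vector $\rho^\circ$ gives mass $\min\{1,2M_{G_z}\}$ to $G_z$. Integrating Lemma 5 over $z\in[0,1]$ yields
$$
\mathbb E\sum_i\rho_i^\circ r^\star(s_i)\ge\mathbb E_{\pi^\star}[r^\star]-4\varepsilon.\tag{2}
$$

**Step 2: The case $\lambda>0$.** Put $a_i=w_ie^{Q_i}$, $\Delta_i=\hat r(s_i)-r^\star(s_i)$ and $\mathcal E=\sum_ia_i\Delta_i^2$. For every $\rho$, the AM–GM inequality gives
$$
\Big|\sum_i\rho_i\Delta_i\Big|\le\lambda\sum_i\frac{\rho_i^2}{a_i}+\frac{\mathcal E}{4\lambda}.
$$
If $\hat\rho$ maximizes $F$, it follows that
$$
\sum_i\hat\rho_ir^\star(s_i)\ge F(\hat\rho)-\frac{\mathcal E}{4\lambda}\ge F(\rho^\circ)-\frac{\mathcal E}{4\lambda}
\ge\sum_i\rho_i^\circ r^\star(s_i)-2\lambda\sum_i\frac{(\rho_i^\circ)^2}{a_i}-\frac{\mathcal E}{2\lambda}.
$$
By (P2) and Lemma 3,
$$
\mathbb E\,\mathcal E\le e^{1/8}\epsilon_{\mathrm{RM}}^2,\qquad
\mathbb E\sum_i\frac{(\rho_i^\circ)^2}{a_i}\le4e^{1/8}\,\overline C(\pi^\star).
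$$
Combine these bounds with (1) and (2), using $8e^{1/8}<10$. Passing to the real run adds at most $\delta$ to the regret.

**Step 3: The case $\lambda=0$.** By (2) and the coupling, the best true reward in the real final beam has expectation at least $\mathbb E_{\pi^\star}[r^\star]-4\varepsilon-\delta$. Maximizing $\hat r$ instead of $r^\star$ loses at most
$$
\max_i\Delta_i-\min_i\Delta_i\le\Big(2\sum_i\Delta_i^2\Big)^{1/2}.
$$
Since $|\mathcal B_L|\le Hb$, Jensen's inequality bounds the expected loss by $\sqrt{2Hb}\,\epsilon_{\mathrm{beam}}$.

**Step 4: The budget.** Rewards are queried only on $\mathcal B_L$. Filtering uses at most $(HbL^2+1)N$ samples. At depth $t$ there are at most $2HbL/\ell(t)$ particles. By Lemma 2 and (1), scoring uses
$$
O\Big(\sum_{t=1}^L\frac{HbL}{\ell(t)}\cdot\frac{C\ell(t)^2m^2}{\gamma^2}\log\frac1\zeta\Big)
=O\Big(\frac{HbCL^2m^3}{\gamma^2}\log\frac1\zeta\Big)
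$$
samples. Substituting the parameters gives the stated bound. With logits, one query per expanded particle provides exact filtering and exact scores. ∎

### B.3 Proof of Corollary 3

Run the search with $b=\lceil(m+1)K/\delta^2\rceil$. For the comparator $\pi^\star=\pi_\alpha$, (1) gives $\varepsilon\le\delta^2$. Use Lemma 2 to obtain an estimate $Q_i'$ of each final log-likelihood, with error $\delta/\max\{1,|\alpha|\}$. Return particle $i$ with probability proportional to $w_ie^{\alpha Q_i'}$, or a fixed response if this is undefined. Since there are at most $Hb$ final particles, the stated budget follows.

First consider the ideal run with exact final estimates, and write $M=M_{\mathcal T_L}$. For every set $G$,
$$
\pi_\alpha(G)-\Pr(\hat y\in G)\le\mathbb E\big[M_G(1-1/M)\mathbf 1_{M>0}\big]\le\mathbb E(M-1)_+\le\sqrt{\varepsilon/2}\le\delta.
$$
The third inequality is Pinsker's inequality for the probability measure with density $M$, combined with Lemma 4.

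Accurate final estimates multiply each selection probability by at least $e^{-2\delta}$, which adds at most $2\delta$ in total variation. Some final estimate fails with probability at most $Hb\zeta\le\delta$. The coupling with the real run adds another $\delta$. ∎

## Appendix C. Regret Lower Bound: Proof of Theorem 3

Shell coverage is nondecreasing in $\gamma$, so it suffices to take $\gamma=1$. We may round $C$ down to a power of two.

### C.1 Technical Lemma

**Lemma 6.** Consider a branching process over finitely many generations, started from one individual. Offspring numbers are independent, and identically distributed within each generation. In each generation, either everyone has one child, or the offspring number lies in $\{1,2\}$ and has mean at least $3/2$. Let $W$ be the final population divided by its mean. Then $\mathbb Ee^{z(W-1)}\le e^{z^2/2}$ for all real $z$. In particular, $\operatorname{Var}W\le1$, and for $\Lambda\ge1$,
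$$
\mathbb E[W\mathbf 1_{W>\Lambda}]\le\sqrt2\,e^{-(\Lambda-1)^2/4}.
$$

*Proof.* Use induction on the number of generations. A generation with one child changes nothing. Otherwise, let $d$ be the first offspring number and $\bar d\ge3/2$ its mean. Then
$$
W-1=\Big(\frac d{\bar d}-1\Big)+\frac1{\bar d}\sum_{j=1}^d(W_j-1),
$$
where the $W_j$ are independent copies for the remaining generations. Given $d$, the second term has moment generating function at most $e^{z^2/\bar d^2}\le e^{4z^2/9}$. The first term is centered and lies in an interval of length at most $2/3$, so Hoeffding's lemma gives the factor $e^{z^2/18}$. The product is $e^{z^2/2}$.

The last claim follows from Cauchy–Schwarz, using $\mathbb EW^2\le2$ and $\Pr(W>\Lambda)\le e^{-(\Lambda-1)^2/2}$. ∎

### C.2 Construction

Set $T=\lfloor L/2\rfloor$, $J=\lfloor T/4\rfloor$ and $\Lambda=1+2\sqrt{\ln(200L)}$. Choose the remaining parameters as follows.

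- $k$ is the largest power of two with $24\Lambda k\le K$.
- $D$ is the smallest power of two with $D\ge100L$.
- $P_0$ is the largest integer with $2^{P_0/2}\le L/200$, and $P=P_0+\log_2C$.

For $1\le i\le P$, let
$$
h_i=\big\lceil12\max\{1,2^{(P_0-i)/2}\}\big\rceil,\qquad\eta_i=\tfrac32\big(4^{1/h_i}-1\big).
$$
Direct calculation gives
$$
\eta_i\le\frac3{h_i}\le\frac14,\qquad2^ih_i^2\ge144\cdot2^{P_0},\qquad\sum_{i=1}^P(h_i+1)\le34\cdot2^{P_0/2}+13\log_2C.\tag{3}
$$

**The first $T$ steps.** The policy emits fair bits until the first $1$, and emits $0$ afterwards. The string $0^{j-1}10^{T-j}$ thus has probability $2^{-j}$. The $J$ such strings with $4\mid j$ are the *entrances*. All other strings of length $T$ continue with $0$ forever.

**After an entrance.** The remaining steps are, in order:

1. $\log_2k$ *label* steps;
2. $\log_2D$ *doubling* steps;
3. $P$ phases, where phase $i$ has one *branching* step followed by $h_i$ *growth* steps;
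4. padding steps, which emit $0$.

By (3), the first three items fit within the horizon when $c_0$ is large. Label, doubling and branching steps emit a fair bit.

An extension of an entrance is *live* if all its tokens lie in $\{0,1\}$, and *dead* otherwise. This depends only on the string, so a live string may have probability zero.

At a growth step, a dead string emits a uniform token from a fixed set of size $C$. A live string $s$ has a hidden bit $\xi(s)$, and its next-token law is:

- token $0$ has probability $1/C$;
- $4(C-2)$ fixed tokens outside $\{0,1\}$ each have probability $1/(4C)$;
- if $\xi(s)=1$, token $1$ has probability $1/C$;
- if $\xi(s)=0$, four further fixed tokens each have probability $1/(4C)$.

This uses fewer than $4C$ tokens.

**The hidden parameter.** Draw $\theta$ uniformly. It consists of an entrance, a value for the label bits, and one bit for each branching step, so it has $Jk2^P$ possible values. A string is *on track* if it is live and agrees with every part of $\theta$ that it has reached. A response has reward $1$ exactly when it is on track.

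Given $\theta$, the hidden bits are independent. At a growth step of phase $i$, we have $\Pr(\xi(s)=1)=1/2+\eta_i$ if $s$ is on track, and $1/2$ otherwise.

### C.3 The Instance Has Small Shell Coverage

**Lemma 7.** For each $\theta$, the instance belongs to $\mathcal I(K,C,L)$ with probability at least $0.9$.

*Proof.* All counts in this proof concern strings of positive probability.

*Step 1: Neighbors.* At depth $t\ge T$, all live strings below entrance $j$ have probability $2^{-j-e_t}$, where $e_t$ depends only on $t$. All dead strings below it have probability $2^{-j-e_t-2}$. Neighbors have exponents differing by at most $1$, and entrance indices are multiples of $4$.

Among strings that extend no entrance, each exponent occurs at most twice per depth. The neighbors of an on-track prefix are therefore the live strings below the same entrance, together with at most six others. Let $Y_t$ be the number of these live strings.

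*Step 2: Population sizes.* Let $t_1=T+\log_2k$. For $t\ge t_1$, let $n_t\ge1$ be the expected number of on-track prefixes of length $t$. Let $g_t$ be the expected number of live depth-$t$ descendants of one live depth-$t_1$ prefix when all hidden bits are fair.

The ratio $n_t/g_t$ equals $1$ before the first phase. A branching step halves it, and the growth steps of phase $i$ multiply it by $(1+2\eta_i/3)^{h_i}=4$. It thus rises from $2^{i-2}$ to $2^i$ during phase $i$.

The live strings that left the track at branching step $i'$ have expected number $2^{i'-2}g_t$. Summed over all branching steps so far, this is at most $2n_t$. The other labels contribute $(k-1)g_t\le2(k-1)n_t$. Hence $\mathbb EY_t\le3kn_t$.

The count $Y_t$ is deterministic until the doubling steps end. After that, split it according to the values of the label and branching bits. Each part is a sum of $D$ independent copies of a process covered by Lemma 6, so its standard deviation is at most its mean divided by $\sqrt D$. By Minkowski's inequality, the same holds for $Y_t$. Chebyshev's inequality and a union bound give
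$$
\Pr\big(Y_t>6kn_t\text{ for some }t\ge t_1\big)\le L/D\le0.01.
$$

*Step 3: The comparator.* Let $\nu$ give mass $1/n_L$ to each on-track response. Its total mass has mean $1$ and variance at most $1/D$, so it is at least $3/4$ with probability at least $0.99$.

For an on-track prefix $s$ of length $t\ge t_1$, we have $\nu(s)=W(s)/n_t$, where $W(s)$ is its normalized number of on-track descendants at depth $L$. This variable satisfies Lemma 6 and is independent of the hidden bits above $s$.

Delete every response that has such a prefix with $W(s)>\Lambda$. The expected deleted mass is at most $L\sqrt2\,e^{-(\Lambda-1)^2/4}\le0.01$. By Markov's inequality, the deleted mass exceeds $1/4$ with probability at most $0.04$.

With probability at least $0.9$, none of these three failures occurs. Normalize the remaining measure, whose mass is at least $1/2$, to obtain $\pi^\star$. For $t\ge t_1$, we have $\pi^\star(s)\le2\Lambda/n_t$, and so
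$$
K_t(\pi^\star)\le\frac{2\Lambda}{n_t}(6kn_t+6)\le24\Lambda k\le K.
$$
For $t<t_1$, the comparator has a single prefix, which has at most $k+6\le K$ neighbors. Its tokens have probability $1$, $1/2$ or $1/C$, and its reward is $1$. ∎

### C.4 Counting Queries

Put $Z=Jk2^{P_0}=\Omega(KL^3/\sqrt{\log L})$, so that $\theta$ has $CZ$ possible values. Let $q=1/C$ under sample access and $q=1$ under logit access. Consider an algorithm that makes at most $n$ queries on instances of the class. On other instances, stop it after $n$ queries. Count its output as one more reward query.

**Revealed bits.** A policy query depends on the hidden data only when it is made at a live string $s$ at a growth step. A logit query then reveals $\xi(s)$. A sample query reveals $\xi(s)$ with probability $1/C$, whatever the bit's value, by returning token $1$ or one of the four alternative tokens. Otherwise its answer is independent of the hidden data. The expected number of revealed bits is thus at most $qn$.

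**Change of measure.** Consider modified experiments in which every reward query returns $0$. Let $\mathbb P_0$ be the law of the transcript when all hidden bits are fair, and let $\mathbb P_\theta$ be its law when the bits are drawn according to $\theta$.

Let $E_\theta$ be the event that some reward query is on track for $\theta$. The real and modified experiments agree until this happens. The success probability given $\theta$ is therefore at most $\mathbb P_\theta(E_\theta)$.

Each response is on track for at most one $\theta$, so
$$
\mathbb E_\theta\,\mathbb P_0(E_\theta)\le\frac{n+1}{CZ}.
$$
By the chain rule, only the first revelation of each on-track bit contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$. A bit in phase $i$ contributes
$$
-\tfrac12\ln(1-4\eta_i^2)\le4\eta_i^2\le36/h_i^2.
$$
That bit is on track for a fraction $2^{-i}/(Jk)$ of the values of $\theta$. The law $\mathbb P_0$ does not depend on $\theta$, so (3) gives
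$$
\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le qn\max_i\frac{36}{Jk\,2^ih_i^2}\le\frac{qn}{4Z}.
$$
By the inequalities of Pinsker and Jensen, the average success probability is at most
$$
\frac{n+1}{CZ}+\sqrt{\frac{qn}{8Z}}.
$$
If $n+1\le Z/(10q)$, this is below $0.22$. By Lemma 7, an algorithm that succeeds with probability $1/2$ throughout the class has average success probability at least $0.45$. Hence $n=\Omega(Z/q)$, which proves Parts 1 and 2.

**Part 3.** Let $k$ instead be the largest power of two with $k+6\le K$, and begin padding immediately after the label steps. Choose one of the $Jk$ positive-probability responses below the entrances uniformly at random, and make it the only correct one. Its point mass satisfies Assumption 2 and has shell coverage at most $k+6$.

The policy carries no information about this choice. An algorithm making $n$ reward queries therefore succeeds with average probability at most $(n+1)/(Jk)$, so it needs $n=\Omega(KL)$. ∎
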